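\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ball}{\textsl{ball}}
\newcommand{\pref}{\textsl{pref}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Round Complexity of Symmetric Equilibria in LCL Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an \emph{LCL game}, the nodes of a bounded-degree network repeatedly propose labels until these form a solution of a locally checkable labeling task. Each node cares about the labels around it and about how soon they are settled. Collet, Fraigniaud and Penna proved that the game of every greedily constructible task has a symmetric trembling-hand perfect equilibrium. Their theorem gives no bound on the running time, and they asked whether such equilibria yield efficient algorithms.

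We prove a quantitative form of their theorem. For every greedily constructible task, all preferences in $[0,1]$, every discount factor $\delta$ and every $\eps\in[0,1]$, there is a symmetric equilibrium \emph{with tolerance}~$\eps$. This is a limit of trembling profiles in which, at every information set, each intended action is within $\eps$ of the best one in current value. The case $\eps=0$ is their theorem. For $\eps>0$, our equilibrium terminates in $O\big(\frac{\log n}{\eps(1-\delta)}\big)$ rounds with high probability. For $\eps\le 1/12$ this is optimal in $n$, $\eps$ and $\delta$, as shown by a game in which one label has preference zero. Exact equilibria can be slow even when all preferences are positive: for vertex cover on the ring, if joining the cover is sufficiently unattractive, every symmetric Nash equilibrium takes $\Omega(n)$ rounds. Finally, if a rock-paper-scissors tie-break is added to the decision rule, every greedily constructible task has an exact symmetric trembling-hand perfect equilibrium that terminates in $O(\log n)$ rounds with high probability.
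\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Context and Objective}

Many randomized algorithms for local tasks in networks follow one pattern~\cite{BE13,Luby86}. Each undecided node proposes a random label, looks at the proposals around it, and keeps its label if there is no conflict. On graphs of bounded degree, a node succeeds with constant probability at each attempt, so all $n$ nodes finish in $O(\log n)$ rounds with high probability. This analysis presumes that the nodes draw their proposals as they are told. A node that prefers one frequency to another, or that would rather not serve as a relay, has a reason to bias them.

Collet, Fraigniaud and Penna~\cite{CFP16,CFP18} turned this pattern into a game, for locally checkable labeling (LCL) tasks~\cite{NS95}. Each node chooses its own proposals. Its payoff is its preference for the final labels around it, discounted by a factor $\delta$ for each round until these labels are settled. Their main theorem says that this game has a symmetric trembling-hand perfect equilibrium whenever the task is greedily constructible. They also gave a two-node game with slow Nash equilibria, and argued that trembling-hand perfection restores speed in that game. In general, however, their theorem does not say how long the equilibrium runs, or even that it terminates. They left this open, and it is the subject of the present paper.

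\paragraph{Speed of algorithms that resist selfish behavior:} Does every LCL game have a symmetric equilibrium that terminates about as fast as the altruistic algorithm? If not, what must be given up to obtain one, and how many rounds does it then take?

\subsection{Our Results}

We work with equilibria that have a \emph{tolerance} $\eps\ge0$ (Section~\ref{sec:tol}). Like a trembling-hand perfect equilibrium, such a profile is a limit of profiles in which every action has positive probability. At every information set, each action played on purpose must be within $\eps$ of the best action. Payoffs are compared at their value in the current round, so the requirement is as strict late in the game as it is at the start. Tolerance $0$ is trembling-hand perfection. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\cL$ be a greedily constructible LCL on graphs of maximum degree $\Delta$. Consider any game associated to $\cL$, with at most $n$ nodes, preferences in $[0,1]$ and discount factor $\delta\in(0,1)$. For every $\eps\in[0,1]$, the game has a symmetric equilibrium with tolerance $\eps$. If $\eps>0$, it can be chosen so that, for every $c\ge1$, all nodes decide within
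\[
O\!\left(\frac{c\,\log n}{\eps\,(1-\delta)}\right)
\]
rounds with probability at least $1-n^{-c}$. The hidden constant depends only on $\cL$ and $\Delta$.
\end{theorem}

The probability is over the proposals and over the network, which is drawn from the players' common prior. The case $\eps=0$ is Theorem~1 of~\cite{CFP16}. For $\eps>0$ the game is unchanged, and we obtain an algorithm that terminates in logarithmic time for fixed $\eps$ and $\delta$. The bound is the best possible in all three parameters.

\begin{theorem}\label{thm:tight}
There are a greedily constructible LCL, preferences in $\{0,1\}$, and $n$-node graphs of maximum degree $4$ for all $n=3N+1\ge4$, such that the following hold for every $\delta\in(0,1)$.
\begin{enumerate}
\item If $0<\eps\le1/12$, every symmetric equilibrium with tolerance $\eps$ runs for $\Omega\big(\frac{\log n}{\eps(1-\delta)}\big)$ rounds with probability $1-e^{-\Omega(\sqrt n)}$.
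\item Every symmetric Nash equilibrium runs forever with probability $1$.
\end{enumerate}
\end{theorem}

Preferences equal to zero are allowed in~\cite{CFP16}, but one may suspect that they are the only obstacle to fast exact equilibria. They are not. The next result concerns a task that altruistic nodes solve without any communication.

\begin{theorem}\label{thm:ring}
For every $\delta\in(0,1)$ there is $m_0>0$ such that the following holds for every $m\in(0,m_0]$ and all sufficiently large $n$. Consider the vertex cover game on the $n$-node ring, with preference $1$ for being outside the cover and $m$ for being inside. In every symmetric Nash equilibrium, with probability $1-e^{-\Omega(\sqrt n)}$, no node decides during the first $n/4$ rounds.
\end{theorem}

Hence no refinement of symmetric Nash equilibrium guarantees sublinear time in all LCL games. To have both exactness and speed, one must change the game. A small change suffices.

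\begin{theorem}\label{thm:rps}
Let $\cL$ be a greedily constructible LCL on graphs of maximum degree $\Delta$. Add the tie-break of Section~\ref{sec:game} to the decision rule, so that each proposal carries a token in $\mathbb{Z}_3$ chosen by its proposer. For all preferences and all $\delta$, the resulting game has a symmetric trembling-hand perfect equilibrium in which, on every network with at most $n$ nodes, all nodes decide within $O(c\log n)$ rounds with probability at least $1-n^{-c}$, for every $c\ge1$. The hidden constant depends only on $\cL$ and $\Delta$.
\end{theorem}

Both positive results come from the following lemma, whose terms are defined in Sections~\ref{sec:games} and~\ref{sec:exist}.

\begin{lemma}\label{lem:main}
Let $\Gamma$ be an LCL game, with or without the tie-break, with at most $\alpha$ actions at each information set. Let $\mathcal G$ be a group of symmetries of $\Gamma$, let $\eps\ge0$, and let $0<\eta<1/\alpha$. The perturbed game $\Gamma_\eta$ has a $\mathcal G$-invariant $\eps$-stable profile in which, at every information set, the player either has current value at least $\eps/\alpha$ or plays uniformly at random.
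\end{lemma}

Each alternative forces progress. A node cannot keep expecting a substantial discounted payoff without deciding soon. A node that expects almost nothing loses almost nothing by playing uniformly, and if all nodes around it do the same, it decides with constant probability.

\subsection{Additional Related Work}

The closest work after~\cite{CFP16,CFP18} is by Salevemula and Pai~\cite{SP25}. They study maximal independent sets in a message-passing model where nodes prefer to be in the set. They obtain an explicit equilibrium that terminates in $O(\log n)$ rounds on bounded-degree graphs, by having neighbors play rock-paper-scissors. The tie-break of Theorem~\ref{thm:rps} is borrowed from them, and is an instance of the jointly controlled lotteries of Aumann and Maschler~\cite{AM95}. Their nodes have more freedom than ours, since in LCL games the decision rule is enforced. On the other hand, Theorem~\ref{thm:rps} covers all greedily constructible tasks and all preferences. Hirvonen and Ranjbaran~\cite{HR24} design truthful local mechanisms with payments, and break ties by jointly controlled coins. Hirvonen, Schmid, Chatterjee and Schmid~\cite{HSCS23} relate the convergence time of dynamics in graphical games to local algorithms. These works do not bound the running time of equilibria of LCL games.

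Several ingredients come from game theory. Trembling-hand perfection is due to Selten~\cite{Sel75}. Measuring approximate optimality in current value is the idea behind the contemporaneous perfect $\eps$-equilibria of Mailath, Postlewaite and Samuelson~\cite{MPS05}. Lemma~\ref{lem:oneshot} is the usual one-shot deviation principle for discounted payoffs. The existence proof in~\cite{CFP16} truncates the game, following Fudenberg and Levine~\cite{FL83}. We instead apply a fixed point theorem~\cite{Fan52,Gli52} to the infinite game, which lets us prescribe what nodes do when little is at stake. Our lower bounds use wars of attrition~\cite{MS74}. Slow symmetric equilibria are also known in contention resolution~\cite{FMN07}, where all players compete for one channel. In Theorem~\ref{thm:ring}, each player has only two neighbors.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{LCL Games}\label{sec:games}
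%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{LCL languages}

All graphs are connected and have maximum degree at most $\Delta$. Fix a finite alphabet $A$ and a radius $t$. The ball $\ball(v)$ is the subgraph induced by the nodes at distance at most $t$ from $v$, rooted at~$v$. Let $\beta$ be the maximum number of nodes in a ball. An LCL language $\cL$ is given by a set of $A$-labeled balls, called \emph{good}. A labeling of a graph is \emph{legal} if all its balls are good. Every graph under consideration is assumed to have a legal labeling.

A partial labeling is \emph{admissible} if each ball, taken separately, can be completed into a good ball. A value $a$ is \emph{compatible} for an unlabeled node $v$ if $\ball(v)$ has a good completion in which $v$ gets~$a$. Following~\cite{CFP16}, $\cL$ is \emph{greedily constructible} if it has the following property.
\begin{itemize}
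\item[(G)] Let $s$ be admissible, and let $s'$ be a total labeling that extends $s$. If we add to $s$ the value $s'(v)$ of every unlabeled node $v$ whose ball is good under $s'$, the result is admissible.
\end{itemize}
The definition in~\cite{CFP16} also asks that some $s'$ make the ball of some unlabeled node good. This follows from the admissibility of $s$.

\begin{fact}\label{fact:greedy}
Let $\cL$ be greedily constructible and let $s$ be admissible. Giving one unlabeled node a compatible value keeps $s$ admissible. Consequently, $s$ extends to a legal labeling.
\end{fact}

\begin{proof}
Let $a$ be compatible for $v$. Apply (G) to an extension in which $v$ gets $a$ and $\ball(v)$ is good, and then erase all new labels except that of $v$. Erasing labels preserves admissibility. Every unlabeled node has a compatible value, so we can repeat this until all nodes are labeled.
\end{proof}

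Our lower bounds use \emph{cover languages}, with $A=\{0,1\}$ and $t=1$. Some edges are \emph{marked}, by a rule that either endpoint can evaluate in its ball. The ball of $v$ is good unless some marked edge at $v$ has the label $0$ at both ends. Marking all edges gives vertex cover. A partial labeling is admissible if and only if no marked edge has the label $0$ at both ends. A node with a good ball lies on no such edge, so cover languages satisfy~(G).

\subsection{The generic algorithm and its game}\label{sec:game}

We follow the formal definition in~\cite[Section 5.1]{CFP16}. Let $\cL$ be greedily constructible. The game is specified by a prior $\mathbf D$ on graphs with at most $n$ nodes, $n\ge 2$, a function $\pref$ from good balls to $[0,1]$, and a discount factor $\delta\in(0,1)$. Chance draws a graph from $\mathbf D$ and assigns distinct players from $\{1,\dots,n\}$ to its nodes, uniformly at random. We identify a node with its player. All nodes start \emph{active}, and each round $r=0,1,2,\dots$ has two steps.
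\begin{enumerate}
\item The active nodes simultaneously propose values. In round $0$ any value of $A$ may be proposed. Later, a proposal must be compatible with the values decided so far.
\item Each active node whose ball is good, under the decided values and the current proposals, \emph{decides} its proposal and becomes inactive.
\end{enumerate}
By (G), the decided values always form an admissible labeling. They form a legal one once all nodes have decided. Let $\tau_v$ be the round in which $v$ decides. The payoff of $v$ is
\[
\pi_v=\delta^{T_v}\,\pref(\ball(v)),\qquad\text{where } T_v=\max_{u\in\ball(v)}\tau_u ,
\]
with $\pi_v=0$ if $T_v=\infty$. Note that $0\le\pi_v\le\delta^{\tau_v}$.

At the start of a round, an active node knows its ball, the players in it, and their past proposals. It also knows which of them have decided, as it must in order to know its available actions. These data form an \emph{information set}. There are finitely many information sets in each round, and the game has perfect recall. A \emph{profile} $b$ gives a distribution $b_h$ on the available actions at each information set $h$. It is \emph{symmetric} if it is invariant under renaming the players. A symmetric profile is thus one algorithm, run by all nodes, that makes no use of names.

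\paragraph{The tie-break.} This variant is used only for Theorem~\ref{thm:rps}. Each proposal comes with a \emph{token} in $\mathbb Z_3$, chosen freely by the proposer and observed along with the proposal. An active node \emph{wins} a round if its value is compatible and its token equals $x+1$ for the token $x$ of every other active node in its ball. A node decides if its ball is good, as before, or if it wins. Everything else is unchanged.

The decided values remain admissible in this variant. Indeed, two winners cannot be within distance $t$ of each other. So fixing the value of one winner does not affect the compatibility of the others, and we can fix them all by Fact~\ref{fact:greedy}. Property (G) then applies to the remaining nodes whose balls are good.

\subsection{Equilibria with tolerance}\label{sec:tol}

Let $h$ be an information set of player $v$ in round $r$ that has positive probability under $b$. The \emph{current values} of an action $a$ and of $h$ are
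\[
Q_b(h,a)=\delta^{-r}\,\E_b[\pi_v\mid h,\ v\text{ plays }a],\qquad V_b(h)=\sum_a b_h(a)\,Q_b(h,a).
\]
Both lie in $[0,1]$. Profiles carry the topology of pointwise convergence, in which they form a compact metrizable space. The map $b\mapsto Q_b(h,a)$ is continuous wherever $h$ has positive probability. Indeed, ignoring the plays with $T_v>r+j$ changes it by at most $\delta^j$, and leaves a ratio of polynomials in finitely many coordinates of $b$.

A \emph{perturbed game} $\Gamma_\eta$ is given by floors $\eta(h,a)>0$ with $\sum_a\eta(h,a)<1$. Its profiles are those with $b_h(a)\ge\eta(h,a)$ for all $h$ and $a$. Under such a profile, every information set has positive probability. A number $\eta$ stands for constant floors.

\begin{definition}
A profile $b$ of $\Gamma_\eta$ is \emph{$\eps$-stable} if, for all $h$ and $a$,
\[
b_h(a)>\eta(h,a)\quad\Longrightarrow\quad Q_b(h,a)\ge\max_{a'}Q_b(h,a')-\eps .
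\]
A profile of $\Gamma$ is an \emph{equilibrium with tolerance $\eps$} if it is a limit of $\eps$-stable profiles of games $\Gamma_{\eta^k}$, where $\eta^k\to0$ pointwise.
\end{definition}

\begin{lemma}\label{lem:oneshot}
If $b$ is $\eps$-stable in $\Gamma_\eta$, then no change of strategy within $\Gamma_\eta$ raises the current value of a player at any information set by more than $\eps/(1-\delta)$. In particular, the $0$-stable profiles are the Nash equilibria of $\Gamma_\eta$.
\end{lemma}

\begin{proof}
Let player $v$ switch to a strategy $\sigma$, and let $Q'$ and $V'$ be the resulting current values. Let $g$ be the supremum of $\max\{0,V'(h)-V_b(h)\}$ over the information sets of $v$. By perfect recall, the conditional distribution of the history given $h$ does not depend on the strategy of $v$. Hence
\[
Q'(h,a)-Q_b(h,a)=\delta\sum_{h'}\Pr[h'\mid h,a]\,\big(V'(h')-V_b(h')\big)\le\delta g,
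\]
where $h'$ ranges over the information sets of $v$ in the next round. The measures $\sigma_h-\eta(h,\cdot)$ and $b_h-\eta(h,\cdot)$ are nonnegative and have the same mass, which is at most $1$. The second is supported on actions within $\eps$ of the best. Therefore $\sum_a(\sigma_h(a)-b_h(a))Q_b(h,a)\le\eps$. Together these give $g\le\delta g+\eps$, which is the first assertion. Conversely, if $b$ is not $0$-stable, some player gains by moving probability to a best action at a single information set.
\end{proof}

So the equilibria with tolerance $0$ are the trembling-hand perfect equilibria. (Convergence is measured in~\cite{CFP16} by a metric on outcomes, and pointwise convergence implies convergence in that metric.) An equilibrium with tolerance $\eps$ is also a trembling-hand perfect $\frac{\eps}{1-\delta}$-equilibrium in the sense of~\cite{CFP16}. That notion evaluates deviations from the start of the game, so it is insensitive to behavior in late rounds. Ours is not.

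\begin{fact}\label{fact:onpath}
Let $b$ be an equilibrium with tolerance $\eps$, or let $b$ be a Nash equilibrium and $\eps=0$. If $h$ has positive probability under $b$ and $b_h(a)>0$, then $Q_b(h,a)\ge\max_{a'}Q_b(h,a')-\eps$.
\end{fact}

\begin{proof}
For a Nash equilibrium, deviate at $h$ only. In the other case, $a$ is played above its floor far enough along the approximating sequence, and we pass to the limit by continuity.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The cost of selfishness in LCL games}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section proves the two lower bounds. In both, the language is a cover language and the prior is concentrated on one graph. We say that a node \emph{concedes} when it proposes $1$. Its ball is then good, so it decides at once.

\subsection{A small tolerance forces a long wait}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
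Mark the edges that lie in exactly two triangles. The preference of a node is $1$ if its own label is $0$, and $0$ otherwise. The graph has \emph{connectors} $z_0,\dots,z_N$ and, for each $1\le i\le N$, a pair of \emph{twins} adjacent to each other and to $z_{i-1}$ and $z_i$. The marked edges are the $N$ edges between twins, and the twins are the nodes of degree $3$.

The connectors decide in round $0$, whatever they propose. The two twins of a pair decide together, in the first round in which one of them concedes. Until then their information sets differ only in names. So under a symmetric profile they concede independently, with the same probability $x_r$ in round $r$. Here $x_0$ is a constant, and for $r\ge1$ the number $x_r$ may depend on the values decided by the two adjacent connectors. Given the values of all connectors, the $N$ pairs evolve independently. We fix these values, assuming that they have positive probability.

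Conceding has current value $0$. Proposing $0$ in round $r$ has current value at least $x_r$. If the pair survives until round $r$ with positive probability and $x_r>0$, then by Fact~\ref{fact:onpath} both actions have current value at most $\eps$. By induction, $x_r\le\eps$ for all $r$, and every round is reached with positive probability. For a Nash equilibrium we get $x_r=0$ for all $r$, which proves the second assertion.

Now let $0<\eps\le1/12$ and $w=\lceil\frac1{2(1-\delta)}\rceil$, so that $\delta^{w-1}\ge 1-(w-1)(1-\delta)\ge1/2$. Consider $w$ consecutive rounds after round $0$, and let $r$ be the first of them with $x_r>0$, if there is one. Let $y$ be the probability that the pair decides in these rounds, given that it has survived until then. When the pair decides in round $j$, a given twin ends with the label $0$ with conditional probability
\[
\frac{x_j(1-x_j)}{1-(1-x_j)^2}=\frac{1-x_j}{2-x_j}\ge\frac13 .
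\]
So the current value of a twin in round $r$ is at least $y/6$. It is also at most $\eps$, and hence $y\le6\eps$.

The pair decides in round $0$ with probability at most $2\eps$. It therefore survives rounds $0,\dots,kw$ with probability at least $(1-6\eps)^{k+1}\ge e^{-12\eps(k+1)}$. For $k=\lfloor\frac{\ln N}{24\eps}\rfloor-1$, this is at least $N^{-1/2}$. By independence, some pair survives these rounds with probability at least $1-e^{-\sqrt N}$. Finally, $kw\ge\frac{\ln N}{96\,\eps(1-\delta)}$ whenever $N\ge e^8$.
\end{proof}

\subsection{Exact equilibria can take linear time}

We now prove Theorem~\ref{thm:ring}. The idea is as follows. A node that concedes must still wait for its neighbors to decide. A node with no neighbor in the cover needs two concessions in order to stay out, while a node with one neighbor in the cover needs only one. So nodes of the second kind are much more patient, and concessions do not spread. Conceding then pays only if other nodes are likely to have conceded already. This prevents the probability of a concession from growing abruptly, and in particular from leaving zero. The argument applies, up to small errors, until information has had time to travel around the ring.

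Fix a symmetric Nash equilibrium. Throughout, $C$ denotes constants that depend only on $\delta$. Set
\[
\gamma=m^{1/4},\qquad g=1+\gamma,\qquad J=\lceil 2\log_\delta m\rceil .
\]
Then $\delta^J\le m^2$, and $J\gamma\to0$ as $m\to0$. We take $m$ small enough that $\delta g^2\le\sqrt\delta$ and $g^J\le2$.

\paragraph{Strategies.} An active node has proposed only $0$ so far. At most one of its neighbors has conceded, and a neighbor that has not conceded is active. We call the node \emph{inner} if no neighbor has conceded, and a \emph{border node of type $s$} if one neighbor conceded in round $s$. Its probability of conceding depends only on the round and on this status.

We may therefore let each node draw independent times $X\ge0$ and $Y_s>s$, for $s\ge0$, possibly infinite. The node concedes in round $X$ if it is then inner. It concedes in round $Y_s$ if it is then an active border node of type $s$. Write
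\[
p_r=\Pr[X\le r],\qquad p_{-1}=0 .
\]
No node decides before the first concession, and the first concession is made by an inner node. Let $R=\lfloor n/4\rfloor$ and $k=\lfloor\sqrt n/4\rfloor$. By the union bound, it suffices to prove that
\begin{equation}\label{eq:goal}
p_R\le g^{-k}.
\end{equation}

\paragraph{The half-line.} Consider an infinite path $v_0,v_1,v_2,\dots$ in which $v_0$ never concedes and the other nodes follow the equilibrium strategy. Let $S$ be the round in which $v_1$ concedes, and let $X$ and $(Y_s)$ be the draws of $v_1$. Let $Z$ be the round in which $v_2$ would concede if $v_1$ never did. Then $Z$ has the same law as $S$ and is independent of the draws of $v_1$. Moreover, $S=X$ if $X\le Z$, and $S=Y_Z$ otherwise. In particular,
\begin{equation}\label{eq:event}
\{S\ge r,\ Z\ge r\}=\{X\ge r,\ Z\ge r\}.
\end{equation}
By induction, $\Pr[S\ge r]>0$ whenever $p_{r-1}<1$. Write $\Pr_r$ and $\E_r$ for probability and expectation given $S\ge r$. From~\eqref{eq:event} we get
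\begin{equation}\label{eq:cond}
\Pr\nolimits_r[Z<r]=p_{r-1},\qquad \Pr\nolimits_r[Z\ge r,\ X=r]=p_r-p_{r-1}.
\end{equation}
Let $f_r=\Pr_r[S=r]$. Call a round $r$ \emph{yielding} if there is $s<r$ with $\Pr[S=s]>0$ and $\Pr[Y_s=r]>0$. By~\eqref{eq:cond},
\begin{equation}\label{eq:hazard}
p_r-p_{r-1}\le f_r\le p_r,\qquad\text{and } f_r=p_r-p_{r-1}\text{ if $r$ is not yielding.}
\end{equation}

Suppose now that $S\ge r$ and that $v_0$ does concede in round $r$. Let $F_r$ be the round in which $v_1$ decides. We have $F_r=r$ if $Z\le r$ or $X=r$, and $F_r=\min\{Y_r,Z\}$ otherwise. By~\eqref{eq:cond},
\begin{equation}\label{eq:d}
d_r:=\E_r[\delta^{F_r-r}]\ \ge\ p_r .
\end{equation}

\paragraph{Values.} Consider a player placed between two independent half-lines. Let $I_r$ and $B_r$ be its optimal current values in round $r$ as an inner node and as a border node, and set them to $0$ if $\Pr[S\ge r]=0$. The value $B_r$ does not depend on the type. Conditioning on the outcome of round~$r$ gives
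\begin{align}
B_r&=\max\{\,m d_r,\ \ f_r+(1-f_r)\,\delta B_{r+1}\,\},\label{eq:B}\\
I_r&=\max\{c_r,\ w_r\},\qquad w_r=f_r^2+2f_r(1-f_r)\,\delta B_{r+1}+(1-f_r)^2\,\delta I_{r+1}.\label{eq:I}
\end{align}
Here $w_r$ is the value of waiting, and $c_r=m\,\E_r[\delta^{\max\{F_r,F'_r\}-r}]$ is the value of conceding, where $F'_r$ is an independent copy of $F_r$. The maximum of two nonnegative numbers is at most their sum, so
\begin{equation}\label{eq:square}
I_r\ge c_r\ge m d_r^2 .
\end{equation}

Let $H=\lfloor n/2\rfloor-3$. Up to round $H$, the information of a player and the decisions in its ball depend only on its own actions and on the draws of the $H+2$ nearest nodes on each side. On the ring these two sets of nodes are disjoint. So, up to round $H$, the player faces the same process on the ring as between two half-lines. At an information set of positive probability in a round $r\le H$, the current values of any continuation strategy in the two settings thus differ by at most $\delta^{H-r}$. In a Nash equilibrium, an action played with positive probability at such an information set begins an optimal continuation. Setting $e_r=2\delta^{H-r}$, we obtain for $r\le H$:
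\begin{itemize}
\item[(E1)] if $p_r<1$, then $I_r\le w_r+e_r$;
\item[(E2)] if $p_r>p_{r-1}$, then $w_r\le c_r+e_r$;
\item[(E3)] if $p_r<1$ and $r$ is yielding, then $B_r\le m d_r+e_r$.
\end{itemize}
In (E1) and (E2), a node is inner in round $r$ with positive probability, and it then waits, respectively concedes, with positive probability. In (E3), let $s$ witness that $r$ is yielding. A node concedes in round $r$ as a border node of type $s$ with probability at least $\Pr[S=s]\Pr[S\ge r]\Pr[X>s]\Pr[Y_s=r]$, which is positive.

\paragraph{The last jump.} Assume that~\eqref{eq:goal} fails. Call a round $r$ a \emph{jump} if $p_r>g\,p_{r-1}$. Since $p_R>g^{-k}$, there are fewer than $k$ jumps after round $R$. So one of the first $k$ blocks of $2k$ rounds after $R$ has no jump. Denote this block by $(R_1,R_2]$, and note that $R_2\le R+2k^2\le 3n/8$.

The first round $r$ with $p_r>0$ is a jump. Let $r_0$ be the last jump with $r_0\le R_1$. There is no jump in $(r_0,R_2]$. For $r\ge r_0$, define
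\[
q_r=\max\{p_r,\ g^{\,r-R_2}\}.
\]
This sequence has the following properties.
\begin{itemize}
\item[(Q1)] $q_{r+1}\le g\,q_r$ for all $r\ge r_0$. Also, $q_r<1$ implies $r<R_2$ and $p_r<1$.
\item[(Q2)] $q_r=p_r$ for $r_0\le r\le R_1+k$, and $g^{\,R_1+k-r_0}\,p_{r_0}>1$.
\item[(Q3)] $e_r\le m^3q_r^2$ for $r_0\le r\le R_2$, if $n$ is large enough.
\end{itemize}
For (Q1), use the absence of jumps when $r<R_2$, and $p_{r+1}\le1$ otherwise. For (Q2), note that $p_r\ge g^{\,r-R_1}p_{R_1}>g^{\,r-R_1-k}$ when $r_0\le r\le R_1$, and that $p_r>g^{-k}$ when $r\ge R_1$. For (Q3), write $e_r=2\delta^{H-R_2}\,\delta^{R_2-r}$, and use $H-R_2\ge n/8-4$ and $\delta\le g^{-2}$.

We show that $r_0$ cannot be a jump after all. The first claim bounds all values in terms of $q_r$.

\begin{claim}\label{cl:values}
For all $r\ge r_0$, we have $I_r\le Cq_r^2$. If moreover $q_r<1$, then $m d_r\le C\sqrt m\,q_r$.
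\end{claim}

\begin{proof}
Let $\lambda=\sup_{r\ge r_0}B_r/q_r$ and $\mu=\sup_{r\ge r_0}I_r/q_r^2$. Both are finite because $q_r\ge p_{r_0}>0$. If $q_r\ge1$, both ratios are at most $1$. Suppose that $q_r<1$. By (E1), \eqref{eq:I}, (Q1), (Q3) and $f_r\le q_r$,
\[
I_r\le(2+2\lambda+\sqrt\delta\,\mu)\,q_r^2 .
\]
By~\eqref{eq:square}, $m d_r\le\sqrt{mI_r}\le\sqrt{m\mu}\,q_r$. So~\eqref{eq:B} gives $B_r\le\max\{\sqrt\mu,\ 1+\sqrt\delta\,\lambda\}\,q_r$. Taking suprema,
\[
\mu\le\frac{2+2\lambda}{1-\sqrt\delta}\qquad\text{and}\qquad\lambda\le\max\Big\{\sqrt\mu,\ \frac1{1-\sqrt\delta}\Big\}.
\]
Hence $\mu\le C$, and both assertions follow.
\end{proof}

\begin{claim}\label{cl:hazard}
If $r>r_0$ and $q_r<1$, then $f_r\le C\gamma\,q_r$.
\end{claim}

\begin{proof}
If $r$ is not yielding, then $f_r=p_r-p_{r-1}\le\gamma\,p_{r-1}$, since $r$ is not a jump. If $r$ is yielding, then \eqref{eq:B}, (E3), (Q3) and Claim~\ref{cl:values} give $f_r\le B_r\le m d_r+e_r\le C\sqrt m\,q_r$.
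\end{proof}

The next claim is the key step. If a border node were willing to concede, an inner node would strictly prefer to do so.

\begin{claim}\label{cl:noyield}
If $m$ is small enough, then no round $r>r_0$ with $q_r=p_r\le1/8$ is yielding.
\end{claim}

\begin{proof}
Suppose that such a round $r$ is yielding. By (E3), (Q3) and~\eqref{eq:d}, we have $B_r\le2m d_r$. By (Q1), $q_{r+j}\le2p_r<1$ for $0\le j\le J$. Let $\kappa_j=\delta^j\prod_{i<j}(1-f_{r+i})$. Iterating~\eqref{eq:B} gives $\kappa_jB_{r+j}\le B_r$. From~\eqref{eq:B} and~\eqref{eq:I} we also have
\[
w_s\le2f_sB_s+(1-f_s)\,\delta I_{s+1}\qquad\text{for } r\le s<r+J .
\]
So (E1) yields, for $0\le j<J$,
\[
\kappa_jI_{r+j}\ \le\ 2f_{r+j}B_r+e_{r+j}+\kappa_{j+1}I_{r+j+1}.
\]
We sum over $j$. We bound the three resulting terms by Claim~\ref{cl:hazard}, by (Q3), and by Claim~\ref{cl:values} with $\kappa_J\le m^2$. Using $p_r\le d_r$, we obtain
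\[
I_r\ \le\ C\big(J\gamma\,p_r\,m d_r+Jm^3p_r^2+m^2p_r^2\big)\ \le\ C\,(J\gamma+Jm^2+m)\,m d_r^2 .
\]
The coefficient of $m d_r^2$ tends to $0$ with $m$, and $d_r>0$. This contradicts~\eqref{eq:square}.
\end{proof}

\begin{claim}\label{cl:concede}
If $m$ is small enough, then $c_{r_0}\le Cm\,p_{r_0}^2$.
\end{claim}

\begin{proof}
Write $p=p_{r_0}$ and $F=F_{r_0}$. We first show that, for all $j\ge0$,
\begin{equation}\label{eq:F}
\Pr\nolimits_{r_0}[F\le r_0+j]\le(j+8)\,g^jp .
\end{equation}
This is trivial if $g^jp\ge1/8$. Otherwise, (Q2) shows that $r_0+j<R_1+k$, and so $q_r=p_r<1/8$ for $r_0\le r\le r_0+j$. By Claim~\ref{cl:noyield}, no round in $(r_0,r_0+j]$ is yielding. Since $r_0$ is a jump, \eqref{eq:hazard} gives $\Pr[S=r_0]>0$. Therefore $Y_{r_0}>r_0+j$ almost surely.

The event $F\le r_0+j$ thus requires one of three events: $Z<r_0$; or $Z\ge r_0$ and $X=r_0$; or $r_0\le Z\le r_0+j$. By~\eqref{eq:cond}, the first two have total conditional probability $p$. By~\eqref{eq:event} and~\eqref{eq:hazard}, the third has conditional probability at most $\sum_{i=0}^jf_{r_0+i}\le(j+1)g^jp$. This proves~\eqref{eq:F}. Consequently,
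\[
c_{r_0}\le m\sum_{j\ge0}\delta^j\,\Pr\nolimits_{r_0}[F\le r_0+j]^2\le m\,p^2\sum_{j\ge0}(j+8)^2(\delta g^2)^j\le Cm\,p^2 .\qedhere
\]
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:ring}]
Since $r_0$ is a jump, $f_{r_0}\ge p_{r_0}-p_{r_0-1}\ge\gamma\,p_{r_0}/2$. By~\eqref{eq:I}, (E2), Claim~\ref{cl:concede}, (Q2) and (Q3),
\[
\frac{\sqrt m}{4}\,p_{r_0}^2\ \le\ f_{r_0}^2\ \le\ w_{r_0}\ \le\ c_{r_0}+e_{r_0}\ \le\ Cm\,p_{r_0}^2 .
\]
This is impossible if $m$ is small enough in terms of $\delta$. So~\eqref{eq:goal} holds, and the probability that some node decides by round $R$ is at most $n\,g^{-k}=e^{-\Omega(\sqrt n)}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence of stable profiles that make progress}\label{sec:exist}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section proves Lemma~\ref{lem:main}.

\subsection{Symmetries and Fixed Points}

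A \emph{symmetry} of the game is a permutation of the histories, together with a permutation of the players, that preserves the game tree, the rounds, the move of Chance, the information sets and the payoffs. We require it to induce a permutation of the pairs $(h,a)$, where $a$ is available at $h$. Renaming the players is an example. Given a group $\mathcal G$ of symmetries, a profile $b$ is \emph{$\mathcal G$-invariant} if $b_h(a)$ is constant on each orbit of pairs $(h,a)$. If such a profile gives positive probability to all actions, then $Q_b(h,a)$ is constant on each orbit as well.

We use the Fan--Glicksberg theorem~\cite{Fan52,Gli52}: if $K$ is a nonempty compact convex subset of a locally convex Hausdorff space, then every correspondence from $K$ to $K$ with closed graph and nonempty convex values has a fixed point.

\subsection{Proof of Lemma~\ref{lem:main}}

Let $K$ be the set of $\mathcal G$-invariant profiles of $\Gamma_\eta$. It is a closed convex subset of a countable product of simplices, so it is compact. It contains the uniform profile. On $K$, all the functions $b\mapsto Q_b(h,a)$ are continuous.

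For $b\in K$ and an information set $h$, let $M_b(h)=\max_aQ_b(h,a)$, and let $u_h$ be the uniform distribution on the actions available at $h$. Let $\mathrm{BR}_h(b)$ be the set of distributions that give probability at least $\eta$ to every available action, and exactly $\eta$ to every action $a$ with $Q_b(h,a)<M_b(h)$. Define
\[
\Phi_h(b)=\begin{cases}
\{u_h\}&\text{if }M_b(h)<\eps,\\
\mathrm{conv}\big(\{u_h\}\cup\mathrm{BR}_h(b)\big)&\text{if }M_b(h)=\eps,\\
\mathrm{BR}_h(b)&\text{if }M_b(h)>\eps,
\end{cases}
\]
and $\Phi(b)=\{b'\in K:\ b'_h\in\Phi_h(b)\text{ for all }h\}$.

The set $\Phi(b)$ is convex. To see that it is nonempty, take $u_h$ wherever $M_b(h)<\eps$. Elsewhere, give probability $\eta$ to each action that is not a maximizer, and divide the rest equally among the maximizers. This profile is invariant because $Q_b$ is constant on orbits.

The graph of each $\mathrm{BR}_h$ is closed, by continuity of $Q_b$. Hence the graph of $b\mapsto\mathrm{conv}(\{u_h\}\cup\mathrm{BR}_h(b))$ is closed too. It follows that the graph of $\Phi_h$ is closed, since the first and third cases are open conditions on $b$, and the set in the second case contains the other two. So $\Phi$ has a closed graph, and it has a fixed point $b$.

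This profile is $\eps$-stable. If $M_b(h)>\eps$, only maximizers are played above the floor. If $M_b(h)\le\eps$, every action is within $\eps$ of the best, because current values are nonnegative.

Finally, suppose that $b_h\ne u_h$. Then $M_b(h)\ge\eps$. The maximizers have total probability at least $1/\alpha$ under $u_h$, and at least $1-(\alpha-1)\eta\ge1/\alpha$ under every distribution in $\mathrm{BR}_h(b)$. Hence $V_b(h)\ge M_b(h)/\alpha\ge\eps/\alpha$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence of fast robust algorithms for LCL games}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first bound the running time of the profiles given by Lemma~\ref{lem:main}. The bound does not depend on the floor $\eta$, so it survives when the trembles vanish.

\subsection{Running Time of the Perturbed Profiles}

Consider the game without the tie-break, and let $\alpha=|A|$. Fix $\eps>0$ and a profile $b$ as in Lemma~\ref{lem:main}. Call an information set $h$ \emph{hopeful} if $V_b(h)\ge\eps/\alpha$. At all other information sets, the players play uniformly. Let $N_v$ be the number of rounds in which player $v$ is at a hopeful information set, and let
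\[
\ell=\left\lceil\frac{2\alpha}{\eps(1-\delta)}\right\rceil .
\]

\begin{fact}\label{fact:hope}
For every player $v$ and every integer $j\ge0$, we have $\Pr[N_v>j\ell]\le2^{-j}$.
\end{fact}

\begin{proof}
Write $N=N_v$, and let $\delta^\infty=0$. On the event $N\ge i$, let $\rho_i$ be the round of the $i$th hopeful information set of $v$. By perfect recall, an information set of $v$ determines all the earlier ones. So the event $N\ge i$ is a disjoint union of events of the form ``$h$ is reached'', where $h$ is hopeful and is the $i$th such information set. It follows that
\[
\E\big[\delta^{-\rho_i}\pi_v\,\mathbf 1_{N\ge i}\big]\ge\frac\eps\alpha\,\Pr[N\ge i].
\]
Now $\pi_v\le\delta^{\tau_v}$. Moreover $\tau_v\ge\rho_i+N-i$, because $v$ is active in $N-i$ hopeful rounds after round~$\rho_i$. Hence
\[
\E\big[\delta^{N-i}\,\mathbf 1_{N\ge i}\big]\ge\frac\eps\alpha\,\Pr[N\ge i].
\]
Sum this over $i=k+1,\dots,k+\ell$. The left-hand sides add up to at most $\Pr[N>k]/(1-\delta)$. The right-hand sides add up to at least $\frac{\eps\ell}{\alpha}\Pr[N>k+\ell]$. By the choice of $\ell$, we get $\Pr[N>k+\ell]\le\frac12\Pr[N>k]$ for every $k\ge0$.
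\end{proof}

Call a round \emph{free} for $v$ if $v$ is active and no active node of $\ball(v)$ is at a hopeful information set. Let $N'_v$ be the number of such rounds.

\begin{fact}\label{fact:free}
For every player $v$ and every integer $j\ge0$, we have $\Pr[N'_v>j\alpha^\beta]\le2^{-j}$.
\end{fact}

\begin{proof}
Condition on the whole history before a round that is free for $v$. By Fact~\ref{fact:greedy}, the decided values extend to a legal labeling $s$ of the graph. For each active node $u$, the value $s(u)$ is compatible, so it is available. The active nodes of $\ball(v)$ play uniformly and independently. With probability at least $\alpha^{-\beta}$ they all propose their values in $s$, and then $v$ decides. Therefore $\Pr[N'_v>j\alpha^\beta]\le(1-\alpha^{-\beta})^{j\alpha^\beta}\le 2^{-j}$.
\end{proof}

The number of rounds in which $v$ is active is at most $N'_v+\sum_{u\in\ball(v)}N_u$. A union bound over the $n$ players gives, for every integer $j\ge1$,
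\begin{equation}\label{eq:time}
\Pr\big[\text{all nodes decide within } j(\beta\ell+\alpha^\beta)\text{ rounds}\big]\ \ge\ 1-2n\,2^{-j}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal G$ be the group of renamings of the players. Apply Lemma~\ref{lem:main} with a sequence of floors $\eta^k\to0$, and extract a convergent subsequence from the resulting profiles $b^k$. The limit $b^*$ is symmetric, and it is an equilibrium with tolerance $\eps$ by definition. For $\eps=0$ it is trembling-hand perfect, by Lemma~\ref{lem:oneshot}.

Let $\eps>0$. Every $b^k$ satisfies~\eqref{eq:time}. The probability in~\eqref{eq:time} is a polynomial in finitely many coordinates of the profile, so $b^*$ satisfies~\eqref{eq:time} as well. Take $j=\lceil(c+1)\log_2n\rceil+1$. The failure probability is then at most $n^{-c}$. The number of rounds is as claimed, since $\beta\ell+\alpha^\beta=O\big(\frac1{\eps(1-\delta)}\big)$ with a constant that depends only on $\alpha$ and $\beta$. \qed

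\medskip

The tolerance is used only where little is at stake. In the profiles $b^k$, a node best-responds exactly, subject to the floors, whenever one of its actions is worth more than $\eps$.

\subsection{Proof of Theorem~\ref{thm:rps}}

In the game with the tie-break, an action is a pair $(a,x)$ with $a\in A$ and $x\in\mathbb Z_3$. For each round $r$, let $\theta_r$ add $1$ to all the tokens played in round $r$. The availability of actions does not depend on tokens, and the decisions depend only on differences between tokens of the same round. So $\theta_r$ is a symmetry of the game. Let $\mathcal G$ be generated by the maps $\theta_r$ and the renamings of the players.

Apply Lemma~\ref{lem:main} with this group, with $\eps=0$, and with floors tending to $0$. Let $b^*$ be a limit point of the resulting profiles. It is $\mathcal G$-invariant, and hence symmetric. By Lemma~\ref{lem:oneshot} it is a trembling-hand perfect equilibrium. The deviations allowed here are arbitrary, and include those that bias the tokens.

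An information set $h$ of round $r$ records only actions of earlier rounds. Thus $\theta_r$ maps the pair $(h,(a,x))$ to $(h,(a,x+1))$. By invariance, the token played at $h$ under $b^*$ is uniform. So, given any history before a round $r\ge1$, the tokens of the active nodes are independent and uniform. All proposals in such a round are compatible, so each active node wins with probability at least $3^{1-\beta}$. On any network with at most $n$ nodes, the probability that some node is still active after round $k$ is therefore at most $n\,(1-3^{1-\beta})^k$. This is at most $n^{-c}$ for $k=\lceil3^{\beta-1}(c+1)\ln n\rceil$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The equilibria whose existence was proved in~\cite{CFP16} need not be efficient, and they need not terminate. For every greedily constructible task, logarithmic time can be recovered in two ways. One may keep the game and accept a tolerance $\eps$, in which case the worst-case number of rounds is $\Theta\big(\frac{\log n}{\eps(1-\delta)}\big)$ for $\eps\le1/12$. Or one may keep exact perfection and add a tie-break to the decision rule.

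Several questions remain. The lower bound of Theorem~\ref{thm:tight} uses a preference equal to zero, and we do not know the optimal dependence on $\eps$ when all preferences are bounded away from zero. In that case we also do not know whether some exact symmetric equilibrium always terminates; Theorem~\ref{thm:ring} shows only that the first $n/4$ rounds may be lost. Our lower bounds do not cover strategies that use the names of the players. Finally, our equilibria depend on the prior and come from a fixed point theorem, so the problem of computing them efficiently, raised in~\cite{CFP16}, remains open.

\end{document}
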